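# Peak Age Versus Average Age for Heterogeneous Sources in Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Average peak Age of Information (PAoI) is often optimized in place of the time-average Age of Information (AoI). We ask whether this substitution is safe when generate-at-will sources with different delay distributions share a channel and an edge server. We assume that mean transmission times are bounded below and that all delays have bounded second moments. Let $\kappa=(\sum_m\sqrt{w_m})^2$ be the effective number of sources, where the weights $w_m$ sum to one. Let $\alpha=2$ for a non-preemptive server and $\alpha=1$ for a preemptive one. For large $\kappa$, we construct a single policy that is within a factor $1+O(1/\log^\alpha\kappa)$ of the optimum for both metrics. Exact PAoI optimality, however, can force an infinite average AoI. Between these extremes, keeping the average AoI within a factor $\rho\ge2$ of its optimum costs a worst-case relative PAoI increase of $\Theta(1/(\rho\log^\alpha\kappa))$. The lower bounds hold for every causal policy, in a system with equal weights and delays in $[1,2]$.

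**Index Terms—** Age of information, heterogeneous sources, mobile edge computing, service preemption, metric entropy.

## I. Introduction

In Mobile Edge Computing (MEC), a status update becomes useful only after it has crossed a channel and been processed at a server. Freshness is measured by the Age of Information (AoI), which is the time since the newest delivered update was generated. The AoI can be averaged over time or over its peaks. The second choice, the average peak AoI (PAoI), is usually much easier to optimize.

Zhu and Gong [1] study PAoI minimization for $M$ sources that share one channel and one server, which may be non-preemptive or preemptive. Their sources have identical delay distributions, and they argue that only the scheduling frequencies then matter. For heterogeneous sources, they state without proof that it is optimal to draw each source at random given the previous one [1, Remark 1].

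We ask a different question about this system: *does minimizing the PAoI keep heterogeneous sources fresh?*

The difficulty is that one packet is transmitted while its predecessor is computed, so the order of the sources affects the speed of the system. Suppose source 1 needs one time unit at each stage and source 2 needs two. Consecutive packets from the same source keep both stages busy, whereas changing sources leaves a stage idle. The PAoI counts a long outage as a single peak, so it rewards ever longer runs of one source. We determine, up to constant factors, how serious this conflict can be when there are many sources.

### A. Main Results

Throughout, $\alpha=2$ in the non-preemptive system and $\alpha=1$ in the preemptive system. The upper bounds allow arbitrary weights. They require the moment bounds (1) and a sufficiently large effective number of sources $\kappa$, which equals $M$ for equal weights.

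- One policy is within a factor $1+O(1/\log^\alpha\kappa)$ of both optima, and the minimum average AoI is asymptotically half the minimum PAoI. If the average AoI may be $\rho\ge2$ times its optimum, the relative PAoI loss falls to $O(1/(\rho\log^\alpha\kappa))$ (Theorem 1).
- For every large $M$, a system with equal weights and delays in $[1,2]$ shows that these orders cannot be improved (Theorem 2).
- In that system, every PAoI-optimal policy has infinite average AoI. No scheduler of the form in [1, Remark 1] that keeps serving all sources is PAoI-optimal (Corollary 1).

### B. Related Work

**Peak and Average Age:** In single-hop systems the two metrics are often compatible. Talak, Karaman and Modiano [2] give a PAoI-optimal randomized scheduler whose average AoI is within a factor of two of the optimum. For identically distributed service times, Bedewy *et al.* [3] show that maximum-age-first scheduling is optimal for both unweighted metrics. Akar, Liyanaarachchi and Ulukus [4] design cyclic schedulers for heterogeneous service times. In these models, the cost of serving a source does not depend on its predecessor. That PAoI can conceal starvation has been observed before, for example in time-varying priority queues [5]. In our system, optimality itself forces the starvation.

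**Computing Time:** Our model is that of [1], which extends the single-source study [6]. Neither paper optimizes the average AoI. We use their model but none of their optimality theorems.

**Flow Shops:** Sequencing a two-machine line with blocking is a traveling salesman problem. The deterministic case is solved by the algorithm of Gilmore and Gomory [7], and the exponential case is NP-hard [8]. We borrow two ideas from this literature: patching an assignment into a tour [7], [9], and grouping jobs into few types [10]. The exponent $\alpha$ arises from counting types of *distributions*, for which we use classical bounds [11], [12].

## II. System Model and Problem Formulation

### A. System Model

There are $M$ sources with weights $w_m>0$ summing to one, and $\kappa=(\sum_m\sqrt{w_m})^2$. Source $m$ has a positive transmission time $T^m$ and a positive computation time $C^m$. Their laws are known and may have atoms. For a fixed $\Gamma\ge1$, we assume
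$$
\mathbb E[T^m]\ge1,\qquad \mathbb E[(T^m)^2]\le\Gamma^2,\qquad \mathbb E[(C^m)^2]\le\Gamma^2 . \tag{1}
$$
Constants in $O(\cdot)$ depend only on $\Gamma$.

Packet $n$ is generated by source $m_n$ at time $s_n$, with $s_1=0$. Its delays $T_n$ and $C_n$ are fresh independent copies of $T^{m_n}$ and $C^{m_n}$, and each is learned only when it has elapsed. The packet enters service at time $a_n$, with $a_1=T_1$. As in [1], we require $s_{n+1}\ge a_n$ and consider two servers.

1. *Non-preemptive:* $a_{n+1}=\max\{s_{n+1}+T_{n+1},\,a_n+C_n\}$, and every packet is delivered.
2. *Preemptive:* $a_{n+1}=s_{n+1}+T_{n+1}$, and packet $n$ is delivered if and only if $a_n+C_n\le a_{n+1}$.

A delivered packet reaches the destination at time $a_n+C_n$, and its system time is $a_n+C_n-s_n$. The AoI of source $m$ is $\Delta_m(t)$, with $\Delta_m(0)=0$.

A policy is any causal, possibly randomized, choice of sources and generation times with $\mathbb E[a_n]<\infty$ for all $n$. Between $a_n$ and $s_{n+1}$, the only event it can observe is the completion of packet $n$. It therefore determines at time $a_n$ a threshold $\theta_n\in[0,\infty]$ and a source to be sampled at $a_n+\theta_n$ if $C_n>\theta_n$. If $C_n\le\theta_n$, it samples some source at or after $a_n+C_n$.

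### B. Problem Formulation

Among packets $1,\dots,N$, let $n_m(N)$ be the number delivered from source $m$, and let $Q_m(N)$ be their total system time. The weighted PAoI and average AoI of a policy $d$ are
$$
\bar P_d=\limsup_{N\to\infty}\sum_m w_m\frac{\mathbb E[a_{N+1}]+\mathbb E[Q_m(N)]}{\mathbb E[n_m(N)]}, \tag{2}
$$
$$
\bar\Delta_d=\limsup_{N\to\infty}\sum_m w_m\frac{\mathbb E\int_0^{a_{N+1}}\Delta_m(t)\,dt}{\mathbb E[a_{N+1}]}. \tag{3}
$$
A peak is an inter-generation time plus a system time. As in the appendix of [1], (2) is a ratio of expectations that charges every source for the whole horizon. Let $P^*$ and $\Delta^*$ be the infima of (2) and (3) over all policies.

### C. Symbol Definitions for Consecutive Packets

Frequencies alone do not describe a schedule of heterogeneous sources, so we record the statistics of consecutive packets. Below, $i$ is the source in service, $\tau$ is its transmission time, and $j$ is the next source.

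**Definition 1 (Flow).** Write $B=\mathbf 1_{C>\theta}$ and $R=(C-\theta)^+$. A *flow* $\mu$ is a law of $(i,\tau,\theta,C,j,T')$ such that:

- $i$ and $j$ have the same distribution $(f_m)$;
- given $i$, $\tau\sim T^i$, and given $(i,\tau,\theta)$, $C\sim C^i$;
- given $(i,\tau,\theta,B)$, $j$ is independent of $C$;
- given all other coordinates, $T'\sim T^j$.

A flow has a time $Z$, delivery rates $\lambda_m$ and system times $D_m$, all per packet. Without preemption,
$$
\begin{aligned}
Z&=\mathbb E[C+T'-\min\{R,T'\}],\qquad \lambda_m=f_m,\\
D_m&=\mathbb E[(T'+(R-T')^+)\mathbf 1_{j=m}]+f_m\mathbb E[C^m].
\end{aligned}\tag{4}
$$
With preemption,
$$
\begin{aligned}
Z&=\mathbb E[\min\{C,\theta\}+T'],\qquad \lambda_m=\Pr(i=m,\ R\le T'),\\
D_m&=\mathbb E[(\tau+C)\mathbf 1_{i=m,\,R\le T'}].
\end{aligned}\tag{5}
$$
Mixtures of flows are flows, and these quantities are linear in $\mu$. Put $\sigma=\Pr(i\ne j)$, $\beta_m=w_m/\lambda_m$, $\beta_{\max}=\max_m\beta_m$, and
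$$
S=\sum_m\beta_m,\qquad J_0=ZS,\qquad J=ZS+\sum_m\beta_mD_m. \tag{6}
$$
By (1) and the Cauchy–Schwarz inequality,
$$
1\le Z\le2\Gamma,\qquad \sum_m\lambda_m\le1,\qquad \sum_mD_m\le3\Gamma,\qquad S\ge\kappa. \tag{7}
$$

## III. Optimal Trade-off Between the Two Metrics

### A. Reduction to Flows

A *block* of $\ell$ packets follows a flow as follows. Start with an empty system and draw the first source from $(f_m)$. For each packet, draw $\theta$ given $(i,\tau)$. After $\min\{C,\theta\}$ units of service, sample a source drawn given $(i,\tau,\theta,B)$. The last packet is served to completion.

**Lemma 1.**

(a) For every policy $d$ there are flows $\mu_N$ with $\limsup J(\mu_N)\le\bar P_d$ and $\limsup J_0(\mu_N)\le2\bar\Delta_d$. Moreover, $N\sigma(\mu_N)$ is at least the expected number of indices $n<N$ with $m_n\ne m_{n+1}$.

(b) A block has mean length between $\ell$ and $\ell Z+2\Gamma$, and its length has $L^2$ norm at most $2\Gamma\ell$. In expectation, it delivers at least $\ell\lambda_m$ packets of source $m$, with total system time at most $\ell D_m+2\Gamma f_m$.

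Consequently, $P^*=\inf_\mu J(\mu)$.

*Proof:* See Appendix A.

We call a flow *balanced* if
$$
\beta_{\max}\le2S\sqrt{\Gamma/\kappa}<\infty. \tag{8}
$$

**Lemma 2.** Every flow can be replaced by a balanced flow without increasing $J$. The same holds for $J_0$. In particular, $P^*\le2\Delta^*(1+O(\kappa^{-1/2}))$.

*Proof:* See Appendix B.

### B. Achievability

**Theorem 1.** Assume (1). There are constants $c$ and $\kappa_0$, depending only on $\Gamma$, such that the following hold for either server whenever $\kappa\ge\kappa_0$.

(a) We have $|2\Delta^*/P^*-1|\le c/\log^\alpha\kappa$, and some policy $d$ satisfies both
$$
\bar P_d\le\Big(1+\frac c{\log^\alpha\kappa}\Big)P^*,\qquad \bar\Delta_d\le\Big(1+\frac c{\log^\alpha\kappa}\Big)\Delta^*.
$$

(b) For every $\rho\ge2$, some policy $d$ satisfies
$$
\bar\Delta_d\le\rho\Delta^*,\qquad \bar P_d\le\Big(1+\frac c{\rho\log^\alpha\kappa}\Big)P^*.
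$$

*Proof:* The policy is given in Section IV and analyzed in Appendix E.

### C. Converse

**Theorem 2.** There are absolute constants $c'>0$ and $M_0$ with the following property. For each $M\ge M_0$ there are $M$ equally weighted sources, with all delays in $[1,2]$, such that for either server:

(a) $2\Delta^*/P^*\ge1+c'/\log^\alpha M$;

(b) every policy with $\bar\Delta_d<\infty$ satisfies
$$
\Big(\frac{\bar P_d}{P^*}-1\Big)\frac{\bar\Delta_d}{\Delta^*}\ge\frac{c'}{\log^\alpha M}.
$$

*Proof:* The system is given in Section V and analyzed in Appendix G.

This system satisfies (1) with $\Gamma=2$ and has $\kappa=M$. Thus Theorem 1 has the right order in both $\kappa$ and $\rho$.

**Corollary 1.** In the system of Theorem 2, $P^*$ is attained, and every policy that attains it has $\bar\Delta_d=\infty$. If $(m_n)$ is an irreducible Markov chain on the sources, then $\bar P_d>P^*$ for every sampler.

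*Proof:* See Appendix G.

A reducible chain eventually abandons some source. The conditional randomized schedulers of [1, Remark 1] therefore cannot attain the optimum here while serving all sources.

## IV. Scheduler and Sampler Design

A small average AoI requires nearly periodic deliveries from each source. A small PAoI requires a suitable successor for each packet. We meet both requirements by grouping successors into a few classes whose members are almost interchangeable.

Fix a balanced flow $\mu$ and an integer $q\ge2$, and put $\varepsilon=q^{-\alpha}$.

### A. Labels

Let $y=(i,\theta,B)$. Given $(y,j)$, the law of $R$ depends only on $y$. A *label* is a function $x=x(y,j)$. We call $y$ *compatible* with a label value $x$ if $x(y,j')=x$ for some $j'$, and define compatibility of $j$ in the same way.

**Lemma 3.** There is a label with $K=e^{O(q)}$ values such that the following holds whenever $y$ and $j$ are both compatible with $x$.

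(a) Without preemption, $H(y,j)=\mathbb E[\min\{R,T^j\}\mid y]$ satisfies
$$
H(y,j)=g(y,x)+h(x,j)+O(q^{-2}) \tag{9}
$$
for fixed functions $g,h$ with $|g|,|h|\le\Gamma$.

(b) With preemption, writing $p(y,x)=\Pr_\mu(R\le T'\mid y,x)$,
$$
\Pr(R\le T^j+1/q\mid y)\ge p(y,x)-1/q. \tag{10}
$$

*Proof:* See Appendix C.

This lemma explains the two exponents. In (9), the terms $g$ and $h$ have the same total however predecessors and successors are paired within a class, so only a second-order error remains. With preemption, a slightly early arrival destroys a whole packet, and the error is of first order.

### B. Streams and Frames

Let $L=q^8K^4$. Split source $m$ into $\lceil Lf_m\rceil$ *streams*, and put $\phi_m=Lf_m/\lceil Lf_m\rceil$.

Packets are sent in *frames*, and some delivered packets are *marked*. An active stream sends one fresh packet per frame until one of them is marked. It then sleeps for an independent Poisson number of frames, with mean $(1/\phi_m-1)/p_m$, and becomes active again. Here $p_m$ is the marking probability of source $m$.

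Without preemption, every packet is marked and $p_m=1$. With preemption, we set $p_m=(1-1/q)\lambda_m/f_m+q^{-2}$, which lies in $[q^{-2},1-q^{-2}]$. In both cases,
$$
f_mp_m\ge(1-\varepsilon)\lambda_m. \tag{11}
$$

**Algorithm 1 (One frame).**

1. Give each active stream of source $m$ an independent *entry label* drawn from $\mu(x\mid j=m)$. Break all ties below by a fixed order of the streams.
2. If every active stream has sent its packet, go to Step 6. Otherwise sample an unsent stream with the smallest entry label.
3. When the packet enters service, draw $\theta$ from $\mu(\theta\mid i)$ and wait $\min\{C,\theta\}$. This reveals $y$. Draw an *exit label* $x'$ from $\mu(x\mid y)$.
4. If no unsent stream has entry label $x'$, declare a *break*, wait for the packet to complete, and go to Step 2.
5. Otherwise sample an unsent stream with entry label $x'$ and go to Step 3. Without preemption, sample it at once. With preemption, first wait for completion with probability $1/q$, and wait a further $1/q$ time units otherwise.
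6. Idle, if necessary, until the frame has lasted $LZ$.

It remains to specify the marks in the preemptive system. Given $y$, $x'$ and the next source, (10) shows that the delivery probability is at least
$$
\frac1q+\Big(1-\frac1q\Big)\Big(p(y,x')-\frac1q\Big)=\Big(1-\frac1q\Big)p(y,x')+\frac1{q^2}. \tag{12}
$$
At a break, it equals one. We thin the deliveries with an independent coin so that the conditional marking probability is exactly (12). For source $m$, its average is $p_m$.

**Lemma 4.** The streams evolve independently. In stationarity, the length $F$ of a frame satisfies
$$
\mathbb E[F^2\mid\mathcal H_e]^{1/2}\le LZ(1+O(\varepsilon))
$$
for every stream $e$, where $\mathcal H_e$ records the activity and marks of $e$ in all frames.

*Proof:* See Appendix D.

### C. The Complete Policy

Fix an integer $\nu\ge0$. A *round* is one frame followed by an independent block of $\nu L$ packets, and the policy repeats rounds. Theorem 1(a) uses $\nu=0$. For large $\rho$, Theorem 1(b) takes $\nu$ proportional to $\rho$.

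## V. A Worst-Case System

Let $M$ be large, $w_m=1/M$, and $q=\lceil16\log M\rceil$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of $\{0,1\}^q$. Greedy selection therefore gives at least $M^2$ words $z=(z_0,\dots,z_{q-1})$ at mutual distance at least $q/4$.

The pair $(\sum_kz_k,\sum_kkz_k)$ takes at most $(q+1)^3\le M$ values. Hence we can choose $M$ of these words, $z^1,\dots,z^M$, on which it is constant. With $U$ uniform on $\{0,\dots,q-1\}$, define
$$
T^m=1+\frac{U+z^m_U/2}{q}.
$$
Let $C^m$ be an independent copy of $T^m$ with probability $1/16$, and let $C^m=1$ otherwise. Each source is then its own best successor.

**Lemma 5.** For either server there are $Z_0\in[1,3]$ and $\delta_0\in[0,4]$ such that $P^*=MZ_0+\delta_0$ and every flow satisfies
$$
J\ge P^*(1+c_1\sigma q^{-\alpha}),\qquad J_0\ge MZ_0(1+c_1\sigma q^{-\alpha}), \tag{13}
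$$
where $c_1>0$ is absolute. The flow with $\theta=0$ and $i=j$ uniform has $J=P^*$.

*Proof:* See Appendix F.

## VI. Conclusions

With heterogeneous sources, an exactly PAoI-optimal MEC scheduler may have to leave sources stale for unboundedly long periods. Under the moment bounds (1), and with many effective sources, a vanishing relative concession in PAoI removes this problem and also gives an asymptotically optimal average AoI. The worst-case concession has order $1/\log^2\kappa$ without preemption and $1/\log\kappa$ with it.

The results are asymptotic, and our $\kappa_0$ is large. The policy starts from a nearly optimal flow, and we have not studied the complexity of computing one.

## Appendix

### A. Proof of Lemma 1

(a) Take $n$ uniform on $\{1,\dots,N\}$ and set
$$
(i,\tau,\theta,B,j)=(m_n,T_n,\theta_n,\mathbf 1_{C_n>\theta_n},m_{n+1}).
$$
For $n=N$, use $\theta=\infty$, $B=0$ and $j=m_1$ instead, so that $i$ and $j$ have the same law. Draw $C$ and $T'$ as in Definition 1, and call the result $\mu_N$.

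On $B=1$, the policy chose $j$ before learning $C_n$, so this reproduces the true joint law. On $B=0$, it may remove a dependence between $C$ and $j$. This does not affect (4) or (5), because $R=0$. Additional idling only lengthens the horizon. Allowing for the modified last packet, we obtain
$$
NZ\le\mathbb E[a_{N+1}]+2\Gamma,\quad N\lambda_m\ge\mathbb E[n_m(N)],\quad ND_m\le\mathbb E[Q_m(N)]+2\Gamma.
$$
Since $\mathbb E[a_{N+1}]\ge N$, the claim for $J$ follows. The claim for $\sigma$ holds by construction.

The deliveries of source $m$ cut $[0,a_{N+1}]$ into $n_m(N)+1$ intervals, on each of which the age grows at unit rate. By Cauchy–Schwarz, first over the intervals and then over the sample paths,
$$
\mathbb E\int_0^{a_{N+1}}\Delta_m\,dt\ge\mathbb E\Big[\frac{a_{N+1}^2}{2(n_m(N)+1)}\Big]\ge\frac{\mathbb E[a_{N+1}]^2}{2(\mathbb E[n_m(N)]+1)}.
$$
If $\bar\Delta_d<\infty$, this forces $\mathbb E[n_m(N)]\to\infty$ and gives the claim for $J_0$. Otherwise that claim is trivial.

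(b) Every source in a block has law $(f_m)$, and each of the $\ell-1$ transitions has law $\mu$. Adding the first transmission and the completed last packet gives the stated bounds in terms of $Z$, $\lambda_m$ and $D_m$. The length lies between $\sum T_n$ and $\sum(T_n+C_n)$, which gives the other two bounds.

Repeating independent blocks yields a PAoI of at most $J(\mu)(1+O(1/\ell))$. Together with (a), this proves $P^*=\inf J$. ∎

### B. Proof of Lemma 2

Write the objective as $\sum_mw_m(Z+\gamma D_m)/\lambda_m$, with $\gamma=1$ for $J$ and $\gamma=0$ for $J_0$. Let $\mu^m$ be the flow with $i=j=m$ and $\theta=\infty$. It has $\lambda_m=1$ and $Z=D_m=t_m$, where $t_m=\mathbb E[T^m+C^m]\le2\Gamma$.

Minimize the objective over mixtures of the given flow and $\mu^1,\dots,\mu^M$. It is lower semicontinuous on this simplex and somewhere finite, so a minimizer exists and has all $\lambda_m>0$. The objective is unchanged when $(Z,\lambda,D)$ is rescaled. Its derivative when a small multiple of $\mu^m$ is added is therefore nonnegative:
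$$
t_mS+\gamma t_m\beta_m-w_m(Z+\gamma D_m)/\lambda_m^2\ge0.
$$
As $Z\ge1$ and $w_m\le1$, we get $\beta_m^2\le4\Gamma S$. Since $S\ge\kappa$, this proves (8).

A balanced flow has $J\le J_0+3\Gamma\beta_{\max}\le J_0(1+O(\kappa^{-1/2}))$. Lemma 1 now gives the last claim. ∎

### C. Proof of Lemma 3

(a) We use the following consequence of [11, Theorem 2.7.5]. For any probability measure $\pi$ on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ can be partitioned into $e^{O(q)}$ cells of $L^2(\pi)$-diameter at most $1/q$. The constant is absolute. Take $\pi(du)=(1+u)^{-2}du$ on $[0,\infty)$.

Let $r_y(u)=\Pr(R>u\mid y)$ and $v_j(u)=(1+u)^2\Pr(T^j>u)$. Then $H(y,j)=\langle r_y,v_j\rangle_\pi$. Moreover,
$$
v_j(u)=\mathbb E[(1+\min\{T^j,u\})^2]-\mathbb E[(1+T^j)^2\mathbf 1_{T^j\le u}].
$$
Both terms are nondecreasing in $u$ and lie in $[0,(1+\Gamma)^2]$. Let the label list three cells: that of $1-r_y$, and those of the two terms divided by $(1+\Gamma)^2$.

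For each label value choose a representative $(y_x,j_x)$. Set $g(y,x)=H(y,j_x)$ and $h(x,j)=H(y_x,j)-H(y_x,j_x)$. These are bounded by $\Gamma$ because $0\le H\le\Gamma$. For compatible $y$ and $j$,
$$
|H(y,j)-g(y,x)-h(x,j)|=|\langle r_y-r_{y_x},\,v_j-v_{j_x}\rangle_\pi|\le2(1+\Gamma)^2q^{-2}.
$$

(b) Label $j$ by the sequence $\lfloor q\Pr(T^j\ge l/q)\rfloor$, $l=1,2,\dots$. It is nonincreasing and has sum at most $\Gamma q^2$. A positive integer $k$ has at most $\exp(3\sqrt k)$ partitions [12, Theorem 14.5], so there are $e^{O(q)}$ labels.

Suppose $j$ and $j'$ share a label. For $u\ge0$ and $l=\lfloor qu\rfloor$,
$$
\Pr(T^{j'}\ge u)\le\Pr(T^j\ge l/q)+1/q\le\Pr(T^j+1/q\ge u)+1/q.
$$
Average over $u=R$ and over $j'$ given $(y,x)$ to obtain (10). ∎

### D. Proof of Lemma 4

**Step 1: Independence.** The *record* of a packet consists of its source, entry label, $y$, exit label and mark. When the packet enters service, its threshold, its computation time and the next transmission time are fresh. Hence, given the entry labels and earlier records, $(y,x')$ has law $\mu(\cdot\mid i)$ and the marking probability is a fixed function of $(y,x')$.

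Given the active set, the records are therefore independent. Their laws depend only on their sources, whatever the order of service. It follows that the streams are independent renewal processes. A cycle of a stream of source $m$ has on average $1/p_m$ active frames among $1/(\phi_mp_m)$ frames. So source $m$ sends on average $Lf_m$ packets per frame.

A frame depends on the past only through its active set, and it affects the streams only through its marks. Conditioning it on $\mathcal H_e$ thus amounts to conditioning on the activity and mark of $e$ in that frame.

Until Step 4, condition only on the activity of $e$. Consider a sum over packets of an $O(1)$ function of the record. It has one independent term per stream. Its variance is therefore $O(L)$, and its mean is within $O(1)$ of its stationary mean.

**Step 2: Breaks.** View each packet as an arc from its entry label to its exit label. The *surplus* of a label is its in-degree minus its out-degree. Because $i$ and $j$ have the same law, both degrees have stationary mean $L\mu(x)$. By Step 1, the total positive surplus $\Xi$ satisfies $\|\Xi\|_2=O(K\sqrt L)$.

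Algorithm 1 removes trails from this graph, with one break per trail. Suppose a trail runs from $u$ to $v\ne u$. It stops because no arc leaving $v$ remains, so $v$ had positive surplus. Removing the trail lowers that surplus by one, raises the surplus of $u$ by one, and changes no other surplus. Thus the total positive surplus never grows, and its part outside $u$ falls by one. If instead $v=u$, no arc leaving $u$ remains.

Trails start from the same label until it is exhausted. Each label therefore starts at most $\Xi+1$ trails. The number $b$ of breaks satisfies $b\le K(\Xi+1)$, so $\|b\|_2=O(K^2\sqrt L)$.

**Step 3: Length.** Let $F'$ be the frame length before Step 6 of the algorithm. We claim that
$$
F'\le\sum_{\text{packets}}\psi(\text{record})+O(q)\,b+\zeta, \tag{14}
$$
where $\psi=O(1)$, the sum has stationary mean at most $LZ+O(\varepsilon L)$, and $\|\zeta\|_2=O(\sqrt L)$.

Without preemption, write $R_n=(C_n-\theta_n)^+$. Then
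$$
F'=\sum_n(T_n+C_n)-\sum_{n\text{ not a break}}\min\{R_n,T_{n+1}\}.
$$
Replace $T_n+C_n$ by $\mathbb E[T^{m}+C^{m}]$ at $m=m_n$, and replace each minimum by $H(y_n,m_{n+1})$. The two errors are sums of martingale differences with conditional variances $O(1)$, over at most $L+1$ packets on average. They form $\zeta$.

At a non-break, the exit label equals the next entry label, so (9) applies. Inserting the $b$ missing terms $g$ and the $b$ missing terms $h$ costs at most $2\Gamma b$. This gives (14) with
$$
\psi=\mathbb E[T^m+C^m]-g(y,x')-h(x,m)+O(q^{-2})
$$
for a packet of source $m$ with entry label $x$. Applying (9) under $\mu$ and using (4) gives the claimed mean.

With preemption, let $\chi_n$ indicate the outcome of probability $1/q$ in Step 5, with this coin tossed for every packet. The wait at a break is at most $C_n\le q+C_n\mathbf 1_{C_n>q}$. Hence
$$
F'\le\sum_n\Big(T_n+\min\{C_n,\theta_n\}+\frac1q+\chi_nC_n+C_n\mathbf 1_{C_n>q}\Big)+qb.
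$$
Given the preceding summands and $m_n$, each summand has second moment $O(1)$ and a mean $\psi$ that depends only on $m_n$. By (5) and $\mathbb E[C\mathbf 1_{C>q}]\le\Gamma^2/q$, the average of $\psi$ under $(f_m)$ is $Z+O(1/q)$. The centered summands form $\zeta$, which proves (14).

**Step 4: The mark.** By Steps 1–3, the positive part of $F'-LZ-O(\varepsilon L)$ has $L^2$ norm $O(qK^2\sqrt L)$. Each possible value of the mark of $e$ has conditional probability at least $q^{-2}$. Conditioning on it therefore multiplies this norm by at most $q$. Finally, $q^2K^2\sqrt L=L/q^2\le\varepsilon L$ and $F=\max\{F',LZ\}$. ∎

### E. Proof of Theorem 1

Since $\log L=O(q)$, we can take $q=\lfloor c_0\log\kappa\rfloor$ with $c_0=c_0(\Gamma)>0$ so small that $L\le\kappa^{1/4}$. For large $\kappa$, we have $q\ge2$ and $\varepsilon=\Theta(\log^{-\alpha}\kappa)$. By Lemmas 1 and 2, there is a balanced flow with $J\le(1+\varepsilon/(1+\nu))P^*$. It satisfies
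$$
L\beta_{\max}=O(\varepsilon S). \tag{15}
$$

Run the policy of Section IV as if all streams had just been marked. The streams are independent aperiodic renewal processes with finite means, so this event recurs with finite mean spacing. The ages carried past such a round depend on that round alone. By the renewal-reward theorem, (2) and (3) can be computed from stationary means per round.

**Step 1: PAoI.** By Lemmas 1 and 4, a round has mean length at most $(1+\nu)LZ+O(\varepsilon L)$. By (11), it delivers on average at least $(1+\nu-\varepsilon)L\lambda_m$ packets of source $m$.

At most two packets are in the system at once, so the system times in a frame sum to at most $2F$. The mean system time of source $m$ per round is therefore at most $\nu LD_m+E_m$, where $E_m\ge0$ and $\sum_mE_m=O(L)$. Hence
$$
\bar P_d\le\frac{(1+\nu)J+O(\varepsilon S)+O(\beta_{\max})}{1+\nu-\varepsilon}\le\Big(1+O\Big(\frac\varepsilon{1+\nu}\Big)\Big)P^*. \tag{16}
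$$

**Step 2: Average AoI.** Fix a stream $e$ of source $m$, and let $V_k$ be the length of round $k$. Lemmas 1 and 4, Step 6 of the algorithm, and (7) give
$$
\mathbb E[V_k^2\mid\mathcal H_e]^{1/2}\le\bar V:=LZ(1+O(\varepsilon)+2\Gamma\nu),\qquad \mathbb E[V_k]\ge LZ\Big(1+\frac\nu{2\Gamma}\Big).
$$
Let $k-G_k$ be the last round before $k$ in which $e$ was marked. Throughout round $k$, we have $\Delta_m\le V_{k-G_k}+\dots+V_k$. By conditional Cauchy–Schwarz, the mean area under $\Delta_m$ in this round is at most $\bar V^2(\mathbb E[G_k]+1)$.

The spacing $G$ between marks is the sum of independent geometric and Poisson variables. Therefore
$$
\frac1{p_m}\le\mathbb E[G]=\frac1{\phi_mp_m}\le\frac1{Lf_mp_m}+\frac1{p_m},\qquad \operatorname{Var}G\le\frac1{p_m^2}+\mathbb E[G].
$$
In stationarity, $\mathbb E[G_k]=\mathbb E[G(G+1)]/(2\mathbb E[G])$. It follows that
$$
\mathbb E[G_k]+1\le\frac1{2Lf_mp_m}+\frac3{p_m}.
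$$
By (11) and (15), the $w_m$-weighted sum of the right side is at most
$$
\frac{S/(2L)+3\beta_{\max}}{1-\varepsilon}=(1+O(\varepsilon))\frac S{2L}.
$$
Multiply by $\bar V^2/\mathbb E[V_k]$ and use $ZS\le J$ to get
$$
\bar\Delta_d\le(1+O(\varepsilon))\frac{(1+2\Gamma\nu)^2}{1+\nu/(2\Gamma)}\cdot\frac{P^*}2. \tag{17}
$$

**Step 3: Choice of $\nu$.** For $\nu=0$, (16), (17) and Lemma 2 prove (a).

In general, (17) and Lemma 2 give $\bar\Delta_d\le c_2(1+\nu)\Delta^*$ with $c_2=c_2(\Gamma)$. If $\rho\ge c_2$, take $1+\nu=\lfloor\rho/c_2\rfloor\ge\rho/(2c_2)$. Then (16) proves (b). If $2\le\rho<c_2$, use (a) and enlarge $\kappa_0$ and $c$. ∎

### F. Proof of Lemma 5

All sources have the same mean $t=\mathbb E[T^m]\in[1,2]$ and the same $\mathbb E[C^m]$. Define
$$
\eta_{ij}=\frac{\|z^i-z^j\|_1}{64q^3}\ \text{ without preemption},\qquad \eta_{ij}=\frac{\|z^i-z^j\|_1}{32q^2}\ \text{ with preemption}.
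$$
Put $\Phi=\min\{\theta,1\}+\eta_{ij}$ and $\Lambda=\sum_m\lambda_m$. Then $\eta_{ij}\le1/32$ and $\sigma q^{-\alpha}/256\le\mathbb E[\Phi]\le2$. We first show that
$$
Z/\Lambda\ge Z_0(1+\mathbb E[\Phi]/5),\qquad D_m\ge\delta_0\lambda_m-2\Phi_m, \tag{18}
$$
where $\Phi_m\ge0$ and $\sum_m\Phi_m=\mathbb E[\Phi]$. Note that $\theta<1$ forces $B=1$. In that case, $C\sim C^i$ and $T'\sim T^j$ are independent given $(i,\tau,\theta,j)$.

**Step 1: The non-preemptive system.** Let $u_m$ be the survival function of $T^m$. It equals $(q-1-k+z_k^m)/q$ on $[1+k/q,\,1+(k+\frac12)/q)$, and it does not depend on $m$ outside these intervals. By the choice of the words, $\int u_m^2$ is independent of $m$. Also,
$$
\int(u_i-u_j)^2=\|z^i-z^j\|_1/(2q^3).
$$
Independent copies of $T^i$ and $T^j$ have mean minimum $\int u_iu_j$. Hence
$$
\mathbb E[\max\{C^i,T^j\}]=Z_0+\eta_{ij},
$$
where $Z_0$ is the common value for $i=j$ and $t\le Z_0\le\min\{2,t+1/16\}$.

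Condition on $(i,\tau,\theta,j)$. If $\theta<1$, the integrand of $Z$ is
$$
\max\{C,\theta+T'\}\ge\max\{C,T'\}+\theta\mathbf 1_{C=1}.
$$
If $\theta\ge1$, it is at least $1+T'$. In both cases its conditional mean is at least $Z_0+\Phi/2$. As $\Lambda=1$, this proves the first part of (18).

The conditional mean of $(R-T')^+$ is at least $Z_0-t-\Phi$. For $\theta<1$, this follows from $(R-T')^+\ge(C-T')^+-\theta$. For $\theta\ge1$, the bound is negative. The second part of (18) follows with $\delta_0=Z_0+\mathbb E[C^m]$ and $\Phi_m=\mathbb E[\Phi\mathbf 1_{j=m}]$.

**Step 2: The preemptive system.** Let $\Omega=\{C\le\theta+T'\}$ be the delivery event, and let $\Omega_0=\{\lfloor qC\rfloor\le\lfloor qT'\rfloor\}$. The variable $\lfloor qT'\rfloor$ is uniform and independent of $(i,\tau,\theta,C,j)$. Given $(i,\tau,\theta)$, the event $\Omega_0$ therefore has probability
$$
p_0=\frac{15}{16}+\frac{q+1}{32q}\ge\frac{31}{32}.
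$$
The mean $\delta_0=\mathbb E[\tau+C\mid\Omega_0,\,i=m]\in[2,4]$ depends on $z^m$ only through $\sum_kz_k^m$ and $\sum_k(q-k)z_k^m$. It is thus the same for all $m$. Put $Z_0=t/p_0$.

Suppose $\theta<1$, and condition on $(i,\tau,\theta,j)$. The event $\{C\le T'\}$ is contained in $\Omega_0$. Their difference has probability
$$
\frac{\#\{k:z_k^i=1,\ z_k^j=0\}}{16q^2}=\eta_{ij},
$$
because the words have equal weight. All delays are multiples of $1/(2q)$, and $C$ puts mass at most $1/(16q)$ on each point above 1. So $\Pr(T'<C\le T'+\theta)\le\theta/8$. Consequently,
$$
\Pr(\Omega)\le p_0-\eta_{ij}+\min\{\theta,1\}/8,\qquad \Pr(\Omega\,\triangle\,\Omega_0)\le\Phi.
$$
Both bounds also hold for $\theta\ge1$, since their right sides are then at least one.

Write $v=\mathbb E[\min\{\theta,1\}]$ and $\bar\eta=\mathbb E[\eta_{ij}]$. Then $Z\ge t(1+v/2)$ and $\Lambda\le p_0(1-\bar\eta+v/4)$. Therefore
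$$
\frac Z\Lambda\ge Z_0\Big(1+\frac{v/4+\bar\eta}{5/4}\Big)\ge Z_0\Big(1+\frac{\mathbb E[\Phi]}5\Big).
$$
Moreover, $|\tau+C-\delta_0|\le2$, so
$$
D_m-\delta_0\lambda_m=\mathbb E[(\tau+C-\delta_0)(\mathbf 1_\Omega-\mathbf 1_{\Omega_0})\mathbf 1_{i=m}]\ge-2\mathbb E[\Phi\mathbf 1_{i=m}].
$$
This proves (18).

**Step 3: The objective.** By Cauchy–Schwarz, $S\ge M/\Lambda$. Thus $J_0\ge MZ_0(1+\mathbb E[\Phi]/5)$, which gives the second bound in (13).

If $\beta_{\max}\le M/20$, then (18) gives
$$
J\ge MZ_0+\delta_0+M\mathbb E[\Phi]/10.
$$
If $\beta_{\max}>M/20$, applying Cauchy–Schwarz to the other $M-1$ sources gives $S\ge M/20+(M-2)/\Lambda$. For $M\ge400$, it follows that
$$
J\ge ZS\ge M/20+(M-2)Z_0\ge MZ_0+\delta_0+M/40.
$$
In both cases, $J\ge MZ_0+\delta_0+M\mathbb E[\Phi]/80$.

The flow with $\theta=0$ and $i=j$ uniform has $Z/\Lambda=Z_0$, $\lambda_m=\Lambda/M$ and $D_m=\delta_0\lambda_m$. Its value is $MZ_0+\delta_0$. By Lemma 1, this equals $P^*$. Since $P^*\le4M$, the first bound in (13) follows. ∎

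### G. Proof of Theorem 2 and Corollary 1

Assign the interval $[s_n,s_{n+1})$ to packet $n<N$, and assign $[s_N,a_{N+1}]$ to packet $N$. A *gap* of source $m$ is a maximal union of consecutive intervals assigned to other sources. Within a gap, $\Delta_m$ is at least the time since the gap began. A gap of length $l$ thus contributes area at least $l^2/2$.

Over all sources, the gaps have total length $(M-1)a_{N+1}$. Each gap begins at time zero or at a switch away from its source. The expected number of gaps is therefore at most $M+N\sigma_N$, where $\sigma_N=\sigma(\mu_N)$. Applying Cauchy–Schwarz as in Appendix A,
$$
\frac{\sum_m\mathbb E\int_0^{a_{N+1}}\Delta_m\,dt}{M\,\mathbb E[a_{N+1}]}\ge\frac{(M-1)^2\,\mathbb E[a_{N+1}]}{2M(M+N\sigma_N)}\ge\frac M{4(\sigma_N+M/N)}.
$$
Round robin without overlap keeps every age below $4(M+1)$, so $\Delta^*\le5M$. Hence every policy with $\bar\Delta_d<\infty$ has
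$$
\liminf_N\sigma_N\ge\frac M{4\bar\Delta_d}\ge\frac{\Delta^*}{20\bar\Delta_d}.
$$
Lemmas 1 and 5 now give
$$
\bar P_d\ge P^*\Big(1+\frac{c_1\Delta^*}{20q^\alpha\bar\Delta_d}\Big),\qquad 2\bar\Delta_d\ge MZ_0\Big(1+\frac{c_1\Delta^*}{20q^\alpha\bar\Delta_d}\Big).
$$
The first inequality is Theorem 2(b). In the second, let $\bar\Delta_d\to\Delta^*$ and use $MZ_0\ge P^*(1-4/M)$. This gives Theorem 2(a) for large $M$.

For the corollary, use $\theta=0$ and visit the sources cyclically, sending $k$ consecutive packets from each in the $k$th cycle. The frequencies tend to $1/M$ and the fraction of switches tends to zero, so the PAoI is $P^*$ by Lemma 5. By Theorem 2(b), no policy with finite average AoI attains $P^*$. Finally, an irreducible Markov chain switches at a positive limiting rate. Thus $\liminf\sigma_N>0$, and Lemmas 1 and 5 give $\bar P_d>P^*$. ∎
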